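# A Square-Root Law for Certified Robustness Under Uniform Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kou, Zheng and Wang (2022) certify smoothed classifiers by intersecting a Wasserstein ball with a total variation (TV) ball. For uniform noise on $[-r,r]^d$ their $l_2$ radius has order $r/\sqrt d$, and the Wasserstein constraint drops out of the certificate. We show what is gained by applying the two distances one after the other. Suppose the noise density is even and unimodal in each coordinate, with marginal densities at most $1/(2r)$. After a transport step of length at most $\delta$, the TV distance to the translate by $z$ is at most $\sum_i\min\{|z_i|/(2r),\,z_i^2/(4r\delta)\}$. For the uniform measure on the cube we prove that this bound, capped at 1, is optimal within a factor of 50, in every dimension and for every $z$ with $\|z\|_2\ge2\delta$. Consequently, a base classifier with margin $\delta$ on a fixed fraction above one half of the noise has certified $l_2$ radius at least of order $\sqrt{r\delta}$. We also determine the worst-case $l_q$ radius of cube-smoothed polynomial threshold classifiers, for all $q$ and up to constants at any fixed confidence. For degree $k$ and $q=2$ it has order $r/\min\{k,\sqrt d\}$.

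## 1. Introduction

Randomized smoothing replaces a base classifier by its majority vote under noise. A certificate then follows from comparing the noise distribution with its translates. Kou et al. (2022) developed this comparison for noise with bounded support, where likelihood ratios may be undefined. They enclose the translates in the intersection of a Wasserstein ball and a TV ball.

Two features of their results motivate this paper. First, their final certificate depends only on the TV radius, so the Wasserstein distance contributes nothing. Second, their $l_2$ radius for uniform noise on a cube decays like $d^{-1/2}$. This decay cannot be avoided if the base classifier is arbitrary. In discussing earlier hardness results, the authors observe that the worst classifiers may be very unnatural, and they leave open what happens for ordinary ones.

The two features are related. A translate of the cube is far from the cube in TV because many coordinates cross a face, each by a small amount. A short transport step repairs most of the damage. An intersection of two balls cannot express this, but a TV neighborhood of a Wasserstein ball can. Our contributions are the following.

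- **A dimension-free trade-off.** For noise densities that are even and unimodal in each coordinate, with marginals at most $1/(2r)$, a transport budget $\delta$ reduces the TV radius of an $l_2$ perturbation of size $\epsilon$ to at most $\epsilon^2/(4r\delta)$ (Theorem 4.2). This class contains the uniform measures on all $l_p$ balls.
- **A matching lower bound.** For the cube we determine the trade-off within a factor of 50 for each individual perturbation of Euclidean length at least $2\delta$ (Theorem 4.3). We also show that isotropy and log-concavity cannot replace the symmetry assumption (Proposition 4.4).
- **Certificates from margins.** A margin $\delta$ on the whole support of the noise certifies every $l_2$ radius below $\sqrt{2r\delta}$. On the cube, no certificate based on this information can reach $3.1\sqrt{r\delta}$ when $\delta\le r$ and $d\ge\lceil1.4r/\delta\rceil$ (Theorem 4.5).
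- **Polynomial classifiers.** For cube smoothing we find the order of the worst-case $l_q$ radius over Boolean combinations of polynomial thresholds, in terms of the sum of their squared degrees (Theorems 4.6 and 4.7). The full loss of $\sqrt d$ is attained by one polynomial of degree about $\sqrt d$, and by no polynomial of much smaller degree.

## 2. Related Works

**Randomized Smoothing.** Lecuyer et al. (2019) and Cohen et al. (2019) proved certificates for Gaussian noise, and Salman et al. (2019) interpreted them as Lipschitz bounds. Dvijotham et al. (2020) introduced the relaxation by $f$-divergences on which Kou et al. (2022) build.

**Curse of Dimensionality.** Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) proved limits on certificates that hold for all base classifiers. Kumar et al. include uniform noise on the cube. The $l_2$ loss on the cube can be removed by changing the noise: Guo et al. (2026) show that a product of squared cosines has dimension-free directional total variation. Here we keep the noise fixed and restrict the classifier.

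**Additional Information About the Classifier.** Lee et al. (2019) tighten discrete certificates for decision trees. Mohapatra et al. (2020) use derivatives of the smoothed classifier, and Li et al. (2022) use a second noise distribution. Delattre et al. (2024) combine Gaussian smoothing with a Lipschitz bound on the base network.

**Transport and Geometry.** The combined distance that we use goes back to Strassen (1965). It is the TV analogue of the shifted divergences of Feldman et al. (2018), and it describes optimal adversarial risk (Bhagoji et al., 2019; Pydi & Jog, 2020). Reducing to odd functions on coordinate lines is a familiar device for unconditional measures; see Klartag (2009). Ball (1986) bounded the area of hyperplane sections of the cube, and Murdza et al. (2023) bound the area of polynomial zero sets in a cube in terms of coordinate degrees. Our auxiliary Lemma H.1 adapts an idea of Kane (2011), who bounded Gaussian surface area by counting zeros along random circles.

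## 3. Problem Setting

Let $h:\mathbb R^d\to\{\pm1\}$ be a Borel base classifier and let $X\sim\mu$. Write
$$H(x)=\mathbb P[h(x+X)=+1].$$
The smoothed classifier predicts $+1$ at $x$ when $H(x)>1/2$.

**Definition 1** (admissible measure). *A probability measure $\mu$ is admissible with scale $r$ if it has a density that is even in each $x_i$ and nonincreasing in each $|x_i|$, and all its coordinate marginals have density at most $1/(2r)$.*

The uniform measure on $[-r,r]^d$ is admissible with scale $r$. The uniform measure on an $l_p$ ball of radius $R$, for $1\le p\le\infty$, is admissible with scale $0.88\,Rd^{-1/p}$ (Appendix B). Here $Rd^{-1/p}$ is the half-side of the inscribed cube.

**Definition 2** (residual TV radius). *For $\delta\ge0$ and $z\in\mathbb R^d$, let*
$$\xi_\delta(z)=\min\big\{\mathbb P[\|X-Y\|_2>\delta]:\ X\sim\mu,\ Y\sim z+\mu\big\},$$
*where the minimum is over all couplings.*

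Equivalently, $\xi_\delta(z)$ is the least value of $TV(\nu,z+\mu)$ over all $\nu$ with $W_\infty(\mu,\nu)\le\delta$. Thus $\xi_0(z)$ is the TV distance studied by Kou et al. At the other extreme, $\xi_\delta(z)=0$ for $\delta\ge\|z\|_2$, which corresponds to their Wasserstein radius. We study the range between these two endpoints.

**Definition 3** (polynomial complexity). *A classifier has polynomial complexity at most $K$ if it is a Boolean function of the indicators $\mathbf 1\{u_1>0\},\dots,\mathbf 1\{u_s>0\}$, where the $u_j$ are polynomials with $\sum_j(\deg u_j)^2\le K^2$.*

A threshold of one polynomial of degree $k$ has complexity at most $k$. A decision tree with $s$ linear splits has complexity at most $\sqrt s$.

## 4. Certification Procedures

Section 4.1 bounds the residual radius, and Section 4.2 shows that the bound is optimal on the cube. Sections 4.3 and 4.4 derive certificates and give examples that limit them. All proofs are in the appendices.

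### 4.1. Relaxation Using Both Distances

The starting point is an inequality for the gradient of a smoothed function.

**Theorem 4.1** (square-root inequality). *Let $\mu$ be admissible with scale $r$, and let $f:\mathbb R^d\to[0,1]$ be Lipschitz. Then*
$$\|\mathbb E\nabla f(X)\|_\infty\le\frac1{2r},\qquad \|\mathbb E\nabla f(X)\|_2^2\le\frac1r\,\mathbb E\|\nabla f(X)\|_2 .$$

For example, smoothing turns an $L$-Lipschitz score with values in $[0,1]$ into a $\sqrt{L/r}$-Lipschitz score, whatever the dimension. For larger perturbations, define
$$\Psi_\delta(z)=\sum_{i=1}^d\min\Big\{\frac{|z_i|}{2r},\ \frac{z_i^2}{4r\delta}\Big\}.$$

**Theorem 4.2.** *Let $\mu$ be admissible with scale $r$. For all $z\in\mathbb R^d$ and $\delta>0$,*
$$\xi_\delta(z)\le\Psi_\delta(z)\le\frac{\|z\|_2^2}{4r\delta}.$$

Without transport, each coordinate of the perturbation costs $|z_i|/(2r)$. With transport, coordinates smaller than $2\delta$ cost only a multiple of their squares.

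### 4.2. Lower Bounds

**Theorem 4.3.** *Let $\mu$ be uniform on $[-r,r]^d$. For every $z\in\mathbb R^d$ and every $0<\delta\le\|z\|_2/2$,*
$$\tfrac1{50}\min\{1,\Psi_\delta(z)\}\ \le\ \xi_\delta(z)\ \le\ \min\{1,\Psi_\delta(z)\}.$$

Some restriction on $\delta$ is necessary, since $\xi_\delta(z)=0$ for $\delta\ge\|z\|_2$. To pass to an $l_q$ adversary, put
$$\Xi_q(\epsilon,\delta)=\frac{\epsilon}{2r}\cdot\begin{cases}\min\{d^{1-1/q},\ (\epsilon/2\delta)^{q-1}\},&1\le q\le2,\\[2pt] \min\{d^{1-1/q},\ d^{1-2/q}\epsilon/(2\delta)\},&2\le q\le\infty.\end{cases}$$
Then $\Psi_\delta(z)\le\Xi_q(\epsilon,\delta)$ whenever $\|z\|_q\le\epsilon$. On the cube, for $\epsilon\ge2\delta$,
$$\tfrac1{100}\min\{1,\Xi_q(\epsilon,\delta)\}\le\sup_{\|z\|_q\le\epsilon}\xi_\delta(z)\le\min\{1,\Xi_q(\epsilon,\delta)\}.\tag{1}$$
So a Euclidean transport step gives a bound free of $d$ exactly when $q\le2$.

The symmetry assumption in Theorem 4.2 matters.

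**Proposition 4.4.** *There are isotropic log-concave measures $\mu_d$ on $\mathbb R^{d+1}$ such that, for each fixed $\epsilon>0$, we have $\xi_{\epsilon/2}(-\epsilon e_{d+1})\to1$ as $d\to\infty$.*

### 4.3. Certification Using a Margin

Let $A$ be a Borel set such that $h=+1$ on the closed Euclidean ball of radius $\delta$ around each point of $A$. Put $m_\delta=\mathbb P[x+X\in A]$. If $h$ is the sign of an $L$-Lipschitz network $g$, we may take $A=\{g>L\delta\}$. Then $m_\delta$ can be estimated from the same samples as $H(x)$.

**Theorem 4.5.** *(i) If $\mu$ is admissible with scale $r$, then $H(x+z)\ge m_\delta-\Psi_\delta(z)$ for all $z$. In particular, if $m_\delta>1/2$, the smoothed prediction is $+1$ whenever*
$$\|z\|_2<2\sqrt{r\delta\,(m_\delta-1/2)}.$$

*(ii) Let $\mu$ be uniform on $[-r,r]^d$, with $0<\delta\le r$ and $d\ge\lceil1.4r/\delta\rceil$. There is a classifier with $m_\delta=1$ at $x=0$ for which $H(z)<1/2$ at some $z$ with $\|z\|_2\le3.1\sqrt{r\delta}$.*

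As an illustration, take the cube with $d=3072$, $\delta=r/50$ and $m_\delta=1$. The margin alone certifies $0.02r$, and the TV radius alone certifies about $0.025r$. Theorem 4.5 certifies every radius below $0.2r$. The construction in part (ii) shows that this information cannot certify $0.34r$.

### 4.4. Certification for Polynomial Classifiers

We now drop the margin assumption. For $K\ge1$, let $\kappa=\min\{K,\sqrt d\}$ and
$$\Lambda_q(K)=\begin{cases}\kappa^{2-2/q},&1\le q\le2,\\ \kappa\,d^{1/2-1/q},&2\le q\le\infty.\end{cases}$$

**Theorem 4.6.** *Let $\mu$ be uniform on $[-r,r]^d$, and let $h$ have polynomial complexity at most $K$. For all $x,z\in\mathbb R^d$ and $1\le q\le\infty$,*
$$|H(x+z)-H(x)|\le1.11\,\Lambda_q(K)\,\|z\|_q/r .$$

**Theorem 4.7.** *Let $\mu$ be uniform on $[-r,r]^d$. For each $\alpha\in(0,1/2)$ there is a constant $C_\alpha$, depending only on $\alpha$, with the following property. For all integers $d,K\ge1$ and all $1\le q\le\infty$, there are a threshold $h$ of one polynomial of degree at most $K$ and a vector $z$ such that*
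$$H(0)\ge1-\alpha,\qquad H(z)\le\alpha,\qquad\|z\|_q\le C_\alpha\,r/\Lambda_q(K).$$

Hence the worst-case radius at any fixed confidence has order $r/\Lambda_q(K)$. For $K\ge\sqrt d$ this equals $r\,d^{1/q-1}$, the order for arbitrary classifiers. Table 1 collects our certificates.

*Table 1. An $l_q$ perturbation of size $\epsilon$ is certified when the objective is positive.*

| Smoothing measure | Information on $h$ | Certification objective |
|---|---|---|
| Admissible, scale $r$ | Margin $\delta$ with probability $m_\delta$ | $m_\delta-\frac12-\Xi_q(\epsilon,\delta)$ |
| Uniform on $[-r,r]^d$ | Polynomial complexity at most $K$ | $H(x)-\frac12-1.11\,\Lambda_q(K)\,\epsilon/r$ |

### 4.5. Relationship with Previous Work

Theorem 4.5 of Kou et al. (2022) gives the exact worst-case value of $\xi_0$ on the cube for $q=1,2,\infty$. It therefore cannot be improved for arbitrary classifiers. Theorem 4.3 above extends it, up to a constant factor, to positive transport budgets.

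Using a margin and a TV bound separately gives an $l_2$ radius of order $\delta+r/\sqrt d$ on the cube. Our radius $\sqrt{r\delta}$ has larger order throughout $r/d\ll\delta\ll r$, and the gain is a factor of order $d^{1/4}$ at $\delta=r/\sqrt d$.

For polynomial classifiers, the surface area estimate in Lemma H.1 is only a tool. Used directly, it gives a radius of order $r/K^2$. The optimal order comes from Theorem 4.1.

## 5. Conclusion

On the cube, the Wasserstein and TV radii trade off according to the function $\Psi_\delta$, up to an absolute constant when $\|z\|_2\ge2\delta$. This yields dimension-free $l_2$ certificates of optimal order for classifiers with a margin and for classifiers of low polynomial complexity. The upper bound holds for all admissible measures, but we prove matching lower bounds and the polynomial results only for the cube. General deep networks are covered only through their margins, and we have not run experiments.

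## A. Notation

In the appendices, $|v|$ is the Euclidean norm of a vector $v$, and $s\circ x$ is the coordinatewise product. The vector $x_{-i}$ is $x$ with its $i$-th coordinate removed. For a nonempty closed set $A$, we write $A^\delta=\{y:\operatorname{dist}(y,A)\le\delta\}$.

## B. Preliminaries

**Theorem B.1** (Strassen, 1965). *For Borel probability measures $\mu,\nu$ on $\mathbb R^d$ and $\delta\ge0$,*
$$\min_{X\sim\mu,\,Y\sim\nu}\mathbb P[|X-Y|>\delta]=\sup_{A\text{ closed}}\big(\mu(A)-\nu(A^\delta)\big).$$

**The two descriptions of $\xi_\delta$.** Given a coupling $(X,Y)$, let $Y'=Y$ if $|X-Y|\le\delta$, and let $Y'=X$ otherwise. The law of $Y'$ is within $W_\infty$ distance $\delta$ of $\mu$. It is also within TV distance $\mathbb P[|X-Y|>\delta]$ of the law of $Y$. The converse follows by gluing a $W_\infty$ coupling to a maximal coupling.

**The scale of an $l_p$ ball.** The marginal density is largest at $0$. By the volume formula for $l_p$ balls, its value there is
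$$\frac{\Gamma(1+d/p)}{2R\,\Gamma(1+1/p)\,\Gamma(1+(d-1)/p)}\le\frac{d^{1/p}}{2\cdot0.88\,R}.$$
We used $\Gamma(t+s)\le t^s\Gamma(t)$ for $t>0$ and $0\le s\le1$, together with $\Gamma\ge0.88$ on $[1,2]$.

## C. Proof of Theorem 4.1

Mollifications of $f$ take values in $[0,1]$, and their gradients converge boundedly almost everywhere to $\nabla f$. Since $\mu$ has a density, we may assume that $f$ is smooth with bounded gradient. Put $a=\mathbb E\nabla f(X)$.

Let $S$ be uniform on $\{\pm1\}^d$, and define
$$F_i(x)=\mathbb E_S[S_i\,f(S\circ x)].$$
The function $F_i$ is odd in $x_i$. Differentiation and Bessel's inequality give
$$\partial_iF_i(x)=\mathbb E_S[(\partial_if)(S\circ x)],\qquad \sum_iF_i(x)^2\le\operatorname{Var}_S f(S\circ x)\le\tfrac14.\tag{2}$$
Since $S\circ X$ has the same law as $X$, we get $a_i=\mathbb E\,\partial_iF_i(X)$.

Fix $i$. Choose $(X,U)$ uniformly under the graph of the density of $\mu$. By evenness and unimodality, conditionally on $(X_{-i},U)$ the coordinate $X_i$ is uniform on an interval $[-\ell,\ell]$, where $0<\ell<\infty$ almost surely. The marginal density of $X_i$ at $t$ is therefore $\mathbb E[\mathbf 1\{\ell>|t|\}/(2\ell)]$. Letting $t\to0$ gives $\mathbb E[1/\ell]\le1/r$.

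Let $F_i^*$ be the value of $F_i$ at the point with $i$-th coordinate $\ell$ and remaining coordinates $X_{-i}$. Integrate over $[-\ell,\ell]$, using that $F_i$ is odd in $x_i$:
$$a_i=\mathbb E\frac{F_i^*}{\ell},\qquad \mathbb E\frac{(F_i^*)^2}{\ell}=\mathbb E\big[\operatorname{sgn}(X_i)\,\partial_i(F_i^2)(X)\big]\le2\,\mathbb E\big|F_i(X)\,\partial_iF_i(X)\big|.$$
The first identity and $|F_i|\le1/2$ give $|a_i|\le1/(2r)$. By Cauchy–Schwarz,
$$a_i^2\le\mathbb E\frac1\ell\cdot\mathbb E\frac{(F_i^*)^2}{\ell}\le\frac2r\,\mathbb E\big|F_i(X)\,\partial_iF_i(X)\big|.$$
Sum over $i$, apply Cauchy–Schwarz to the sum, and use (2):
$$|a|^2\le\frac2r\cdot\frac12\,\mathbb E\,\big|\mathbb E_S(\nabla f)(S\circ X)\big|\le\frac1r\,\mathbb E|\nabla f(X)|.\qquad\square$$

## D. Proof of Theorem 4.2

Let $w$ be the vector obtained from $z$ by setting to zero all coordinates with $|z_i|\ge2\delta$. For a Lipschitz function $f:\mathbb R^d\to[0,1]$, put $M=\mathbb E|\nabla f(X)|$. Theorem 4.1 and the arithmetic-geometric mean inequality give
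$$|\langle z,\mathbb E\nabla f(X)\rangle|\le\frac{\|z-w\|_1}{2r}+|w|\sqrt{\frac Mr}\le\frac{\|z-w\|_1}{2r}+\frac{|w|^2}{4r\delta}+\delta M=\Psi_\delta(z)+\delta M.\tag{3}$$

Fix a nonempty closed set $A$, and let $D(y)=\operatorname{dist}(y,A)$. For $\gamma>0$, choose a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[\gamma,\infty)$. Define
$$f_t(y)=\chi\big(D(y+tz)-t\delta\big),\qquad J(t)=\mathbb E f_t(X).$$
The function $J$ is Lipschitz. For each $t$, the function $D$ is almost surely differentiable at $X+tz$, so dominated convergence gives
$$J'(t)=\langle z,\mathbb E\nabla f_t(X)\rangle+\delta\,\mathbb E\big|\chi'\big(D(X+tz)-t\delta\big)\big|.$$
Since $|\nabla D|\le1$, the second term is at least $\delta\,\mathbb E|\nabla f_t(X)|$. Hence (3) gives $J'(t)\ge-\Psi_\delta(z)$, and so
$$\mathbb P[D(X+z)<\delta+\gamma]\ge J(1)\ge J(0)-\Psi_\delta(z)\ge\mu(A)-\Psi_\delta(z).$$
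Letting $\gamma\downarrow0$ yields $\mu(A)-(z+\mu)(A^\delta)\le\Psi_\delta(z)$. Theorem B.1 completes the proof. $\square$

## E. Proof of Theorem 4.3

The upper bound is Theorem 4.2. For the lower bound, rescale so that $r=1$, and reflect coordinates so that all $z_i\ge0$. Let $(X,Y)$ be an optimal coupling, and abbreviate $\xi=\xi_\delta(z)$ and $\Psi=\Psi_\delta(z)$. Write $\Psi=\Psi_1+\Psi_2$, where
$$\Psi_1=\sum_{z_i\ge2\delta}\frac{z_i}2,\qquad\Psi_2=\sum_{z_i<2\delta}\frac{z_i^2}{4\delta}.$$
We use three tests.

**A support test.** If $Y_i>1+\delta$ for some $i$, then $|X-Y|>\delta$. These events are independent. When $z_i\ge2\delta$, the $i$-th event has probability at least $\min\{1,z_i/4\}$. Therefore
$$\xi\ge1-e^{-\Psi_1/2}.\tag{4}$$

**A linear test.** The variable $Z=\langle X,z\rangle/|z|$ is symmetric and log-concave, with variance $1/3$. Thus $t\mapsto\mathbb P[|Z|\le t]$ is concave on $[0,\infty)$, and it is at least $2/3$ at $t=1$ by Chebyshev's inequality. Compare the events $\{\langle X,z\rangle\le0\}$ and $\{\langle Y,z\rangle\le\delta|z|\}$. The first implies the second when $|X-Y|\le\delta$. Since $|z|\ge2\delta$, we get
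$$\xi\ge\mathbb P[\delta-|z|<Z\le0]\ge\tfrac13\min\{1,|z|/2\}.\tag{5}$$

**A test near the faces.** This test handles many small coordinates.

**Lemma E.1.** *Let $w$ be obtained from $z$ by setting some coordinates to zero. Suppose that all $w_i<2\delta$ and that $200\delta^2\le|w|^2\le20\delta$. Then $\xi\ge|w|^2/(100\delta)$.*

*Proof.* Put
$$\eta=\frac{100\delta^2}{|w|^2}\in[5\delta,\tfrac12],\qquad\lambda=\frac1{20\delta},\qquad\theta=\lambda|w|^2\le1.$$
Let $g$ be the continuous odd function that vanishes on $[0,1-2\eta]$, is linear on $[1-2\eta,1-\eta]$, and equals $1$ on $[1-\eta,\infty)$. Define
$$T(x)=\sum_jw_j\,g(x_j),\qquad f=\sin(\lambda T).$$
By symmetry, $\mathbb Ef(X)=0$.

We first bound $\mathbb Ef(Y)$ from below. Consider $j$ with $w_j\neq0$. The shift by $z_j=w_j\le\eta$ moves mass $w_j/2$ from a region where $g=-1$ to a region where $g=1$. Hence $\mathbb Ee^{\mathrm i\lambda w_jg(Y_j)}=A_j+\mathrm iB_j$, where
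$$A_j=\mathbb E\cos(\lambda w_jg(X_j))\in[1-\lambda^2w_j^2\eta,\ 1],\qquad B_j=w_j\sin(\lambda w_j).$$
Since $\lambda w_j\le1/10$, we have $A_j\ge0.995$, $0.99\lambda w_j^2\le B_j\le\lambda w_j^2$ and $B_j\le0.05$. The argument of $A_j+\mathrm iB_j$ therefore lies in $[0.98\lambda w_j^2,\ 1.01\lambda w_j^2]$. Moreover,
$$\prod_jA_j\ge1-\lambda^2|w|^2\eta=\tfrac34 .$$
By independence, $\mathbb Ee^{\mathrm i\lambda T(Y)}$ has modulus at least $3/4$ and argument in $[0.98\theta,1.01\theta]\subset[0,\pi/2]$. Thus
$$\mathbb Ef(Y)\ge\tfrac34\sin(0.98\theta)\ge0.6\,\theta .$$

Next we bound the effect of transport. For $|v|\le\delta$, Cauchy–Schwarz gives
$$|T(x+v)-T(x)|\le\frac\delta\eta\Big(\sum_jw_j^2\,\mathbf 1\{|x_j|\ge1-2\eta-\delta\}\Big)^{1/2}.$$
By Jensen's inequality and $2\eta+\delta\le2.2\eta$,
$$\mathbb E\sup_{|v|\le\delta}|f(X+v)-f(X)|\le\frac{\lambda\delta}\eta\,|w|\sqrt{2.2\eta}=\frac{\sqrt{2.2}}{10}\,\theta\le0.15\,\theta.$$
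Since $|f|\le1$, we obtain
$$0.6\,\theta\le\mathbb E[f(Y)-f(X)]\le0.15\,\theta+2\xi.$$
Hence $\xi\ge\theta/5$, as claimed. $\square$

**Combining the tests.** If $\Psi_1\ge\Psi/2$, then (4) gives $\xi\ge1-e^{-\Psi/4}\ge\frac15\min\{1,\Psi\}$.

Otherwise, let $w$ consist of all coordinates of $z$ that are smaller than $2\delta$. Then $\Psi\le2\Psi_2=|w|^2/(2\delta)$. There are four cases.

1. If $|w|^2<200\delta^2$, then $\Psi\le7.1|z|$, and (5) gives $\xi\ge\frac1{43}\min\{1,\Psi\}$.
2. If $|w|^2\ge200\delta^2$ and $\delta\ge1/20$, then $|z|\ge0.7$, and (5) gives $\xi\ge0.11$.
3. If $200\delta^2\le|w|^2\le20\delta$, then Lemma E.1 gives $\xi\ge\Psi/50$.
4. If $\delta<1/20$ and $|w|^2>20\delta$, delete coordinates of $w$ one at a time until $|w|^2\le20\delta$. At that point $|w|^2>20\delta-4\delta^2\ge19\delta\ge200\delta^2$, so Lemma E.1 gives $\xi\ge0.19$.

In every case $\xi\ge\frac1{50}\min\{1,\Psi\}$. $\square$

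**Proof of (1).** The bound $\Psi_\delta(z)\le\Xi_q(\epsilon,\delta)$ follows from Hölder's inequality and, for $q\le2$, from $\min\{t,t^2/(2\delta)\}\le t^q/(2\delta)^{q-1}$.

For the lower bound with $q\ge2$, take $z_i=\epsilon d^{-1/q}$ for all $i$. Then $\Psi_\delta(z)=\Xi_q(\epsilon,\delta)$. For $q\le2$, take $n=\min\{d,\lfloor(\epsilon/2\delta)^q\rfloor\}$ coordinates equal to $\epsilon n^{-1/q}\ge2\delta$, and set the others to zero. Then $\Psi_\delta(z)=\epsilon n^{1-1/q}/(2r)\ge\Xi_q(\epsilon,\delta)/2$. In both cases $|z|\ge2\delta$, so Theorem 4.3 applies. $\square$

## F. Proof of Proposition 4.4

Let $G$ be standard Gaussian in $\mathbb R^d$, and let $E$ be an independent standard exponential variable. Put $b=d/2+1$ and $\sigma=\sqrt b$. Let $\mu_d$ be the law of
$$X=\big(G,\ (|G|^2/2+E-b)/\sigma\big).$$
This vector has mean zero and identity covariance. Its density at $(y,t)$ is proportional to $e^{-\sigma t}\,\mathbf 1\{u(y,t)\ge0\}$, where $u(y,t)=\sigma t+b-|y|^2/2$ is concave. So $\mu_d$ is isotropic and log-concave.

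Let $Y=X-\epsilon e_{d+1}$. For $|v|\le\epsilon/2$, concavity of $u$ gives
$$u(Y+v)\le E-\sigma\epsilon+\frac\epsilon2\sqrt{\sigma^2+|G|^2}.$$
Since $(\sigma^2+|G|^2)/\sigma^2\to3<4$ in probability, the right side is negative with probability tending to $1$. On that event, $Y$ is farther than $\epsilon/2$ from the support of $\mu_d$. Hence $\xi_{\epsilon/2}(-\epsilon e_{d+1})\to1$. $\square$

## G. Proof of Theorem 4.5

(i) Take an optimal coupling $(X,Y)$ in Definition 2. If $x+X\in A$ and $|X-Y|\le\delta$, then $h(x+Y)=+1$. Therefore $H(x+z)\ge m_\delta-\xi_\delta(z)$, and Theorem 4.2 applies.

(ii) Let $h=+1$ exactly on $[-r-\delta,r+\delta]^d$, and let $A=[-r,r]^d$. Then $m_\delta=1$ at $x=0$. Let $z$ have $n=\lceil1.4r/\delta\rceil$ coordinates equal to $2\delta$, with the others zero. Then
$$H(z)=\Big(1-\frac\delta{2r}\Big)^n\le e^{-0.7}<\frac12,\qquad|z|=2\delta\sqrt n\le2\sqrt{2.4\,r\delta}\le3.1\sqrt{r\delta}.\qquad\square$$

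## H. Proof of Theorem 4.6

We need the following auxiliary estimate.

**Lemma H.1.** *Let $X$ be uniform on $[-1,1]^d$, let $u$ be a polynomial of degree at most $k$, and let $\psi\ge0$ be continuous with $\int\psi=1$. Then*
$$\mathbb E\big[\psi(u(X))\,|\nabla u(X)|\big]\le\tfrac{\sqrt6}2\,k^2 .$$

*Proof.* Let $a_1,\dots,a_d$ be independent and uniform on the sphere $\mathbb S^2$. For $\omega\in\mathbb S^2$ define
$$x_i=\langle a_i,\omega\rangle,\qquad P=u(x),\qquad c_i=\partial_iu(x),\qquad Q=(c_i\,a_i\times\omega)_{i\le d}\in\mathbb R^{3d}.$$
Both $P$ and the entries of $Q$ are polynomials in $\omega$ of degree at most $k$.

For $\omega\ne\pm a_i$, put $\beta_i=|a_i\times\omega|=\sqrt{1-x_i^2}$ and $v_i=(a_i-x_i\omega)/\beta_i$. The vector $v_i$ is a unit tangent vector at $\omega$. The spherical gradient of $P$ and the norm of $Q$ are
$$G=\sum_ic_i\beta_iv_i,\qquad|Q|^2=\sum_ic_i^2\beta_i^2 .$$
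Let $\Gamma_t$ be the set of $\omega\notin\{\pm a_1,\dots,\pm a_d\}$ at which $P=t$ and $G\ne0$. It is a smooth curve, possibly disconnected, on which $Q\neq0$. Let $\tau$ be its unit tangent, and put $V=Q/|Q|$.

*Step 1: the length of $V(\Gamma_t)$.* Let $\zeta$ be uniform on the unit sphere of $\mathbb R^{3d}$. By the spherical Crofton formula, $\int_{\Gamma_t}|\partial_\tau V|\,ds$ equals $\pi$ times the expected number of simple zeros of $\langle\zeta,V\rangle$ on $\Gamma_t$. Each such zero is a nondegenerate solution in $\mathbb R^3$ of the system
$$|\omega|^2=1,\qquad P(\omega)=t,\qquad\langle\zeta,Q(\omega)\rangle=0.$$
By Bézout's theorem there are at most $2k^2$ such solutions. Therefore
$$\int_{\Gamma_t}|\partial_\tau V|\,ds\le2\pi k^2.\tag{6}$$

*Step 2: the speed of $V$.* Let $n_i=a_i\times(a_i\times\omega)/\beta_i$, placed in the $i$-th block of $\mathbb R^{3d}$. These vectors are orthonormal and orthogonal to $Q$. Since $\omega\times\tau=\pm G/|G|$,
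$$\langle\partial_\tau Q,n_i\rangle=\frac{c_i}{\beta_i}\langle a_i\times\tau,\ a_i\times(a_i\times\omega)\rangle=\frac{c_i}{\beta_i}\langle a_i,\omega\times\tau\rangle=\pm c_i\frac{\langle v_i,G\rangle}{|G|}.$$
By Bessel's inequality, $|G|\,|\partial_\tau V|\ge W$, where
$$W=\frac1{|Q|}\Big(\sum_ic_i^2\langle v_i,G\rangle^2\Big)^{1/2}.$$
Set $W=0$ where $Q=0$, so that $W$ vanishes wherever $G$ does. The coarea formula and (6) give
$$\int_{\mathbb S^2}\psi(P)\,W\,d\omega=\int\psi(t)\int_{\Gamma_t}\frac W{|G|}\,ds\,dt\le2\pi k^2.\tag{7}$$

*Step 3: averaging over the $a_i$.* Fix $\omega$. By Archimedes' theorem, $x$ is uniform on $[-1,1]^d$. The $v_i$ are independent of $x$ and of one another, and they are uniform on the unit circle in $\omega^\perp$.

Condition on $x$. Then $Z_i=\langle v_i,G\rangle$ has the law of $c_i\beta_i+\sum_{j\ne i}c_j\beta_j\cos\varphi_j$, with independent uniform angles $\varphi_j$. Expanding the moments gives $\mathbb EZ_i^2\ge|Q|^2/2$ and $\mathbb EZ_i^4\le3(\mathbb EZ_i^2)^2$. Hölder's inequality then gives $\mathbb E|Z_i|\ge|Q|/\sqrt6$. By convexity of the Euclidean norm,
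$$\mathbb E[W\mid x]\ge|\nabla u(x)|/\sqrt6 .$$
This also holds when $Q=0$, since then $\nabla u(x)=0$ almost surely. Taking expectations in (7) yields
$$\frac{4\pi}{\sqrt6}\,\mathbb E\big[\psi(u(X))\,|\nabla u(X)|\big]\le2\pi k^2.\qquad\square$$

We now prove the theorem. Write $\mathbf 1\{h=+1\}=b(\mathbf 1\{u_1>0\},\dots,\mathbf 1\{u_s>0\})$ with $b:\{0,1\}^s\to\{0,1\}$. Extend $b$ multilinearly to $[0,1]^s$. The extension takes values in $[0,1]$, and its partial derivatives have absolute value at most $1$.

Let $\chi_\gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\gamma,\infty)$. Put
$$f_\gamma=b\big(\chi_\gamma(u_1),\dots,\chi_\gamma(u_s)\big),\qquad H_\gamma(x)=\mathbb Ef_\gamma(x+X).$$
Then $|\nabla f_\gamma|\le\sum_j\chi_\gamma'(u_j)|\nabla u_j|$. Apply Lemma H.1 to each polynomial $y\mapsto u_j(x+ry)$. This gives, for every $x$,
$$\mathbb E|\nabla f_\gamma(x+X)|\le\frac{\sqrt6}{2}\,\frac{K^2}r .$$

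The function $f_\gamma$ is Lipschitz on a neighborhood of the cube $x+[-r,r]^d$, so Theorem 4.1 applies after a cutoff. It gives
$$\|\nabla H_\gamma\|_\infty\le\frac1{2r},\qquad\|\nabla H_\gamma\|_2\le\min\Big\{\frac{1.11K}r,\ \frac{\sqrt d}{2r}\Big\}\le\frac{1.11\,\kappa}r .$$
Let $q'$ be the conjugate exponent of $q$. For $q\le2$, use $\|a\|_{q'}\le\|a\|_2^{2/q'}\|a\|_\infty^{1-2/q'}$. For $q\ge2$, use $\|a\|_{q'}\le d^{1/2-1/q}\|a\|_2$. In both cases $\|\nabla H_\gamma\|_{q'}\le1.11\,\Lambda_q(K)/r$.

Integrate along the segment from $x$ to $x+z$, and let $\gamma\downarrow0$. Since $H_\gamma\to H$ pointwise, the theorem follows. $\square$

## I. Proof of Theorem 4.7

Rescale so that $r=1$. Put $n=\min\{K^2,d\}$ if $q\le2$, and $n=d$ if $q>2$. In both cases $\min\{K,\sqrt n\}=\kappa$ and
$$\Lambda_q(K)=\kappa\,n^{1/2-1/q}\le n.$$
If $n<348/\alpha$, take $h=+1$ exactly when $x_1<1$, and take $z=2e_1$. Then $H(0)=1$ and $H(z)=0$, and $\|z\|_q=2\le(696/\alpha)/\Lambda_q(K)$. From now on assume $n\ge348/\alpha$.

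**A polynomial concentrated near the faces.** For odd $j$, put
$$N_j=\sum_{l\le j,\ l\text{ odd}}(2l+1)=\frac{(j+1)(j+2)}2 .$$
Choose the largest odd $j\le K$ with $N_j\le\alpha n/116$, and write $N=N_j$. Such a $j$ exists because $N_1=3$. Either $j\ge K-1$, or $N_{j+2}>\alpha n/116$. Since $N_{j+2}\le\frac{10}3N_j$, in both cases
$$N\ge\alpha\kappa^2/400 .$$

Let $L_l$ be the Legendre polynomials, normalized by $L_l(1)=1$, and define
$$R=\frac1N\sum_{l\le j,\ l\text{ odd}}(2l+1)L_l,\qquad t=\sqrt{\frac{116}{\alpha nN}}.$$
The choice of $j$ ensures $t\le1/N$. The polynomial $R$ is odd and $R(1)=1$. Orthogonality gives $\mathbb ER(X_1)^2=1/N$.

All zeros of $L_l$ lie in $(-1,1)$, so every derivative of $R$ at $1$ is nonnegative. By oddness and Taylor expansion at $1$,
$$\mathbb ER(X_1+t)=\frac12\int_{1-t}^{1+t}R\ \ge\ t .$$
For $1\le y\le1+t$ and $l\le j$, Laplace's integral for $L_l$ gives
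$$0\le L_l(y)\le\big(y+\sqrt{y^2-1}\big)^l\le e^{j\sqrt{2t}}\le e^2,$$
where the last step uses $t\le1/N\le2/j^2$. Therefore
$$\mathbb ER(X_1+t)^2\le\frac1N+\frac{te^4}2\le\frac{29}N .$$

**The classifier.** Let $h=+1$ exactly when $\sum_{i\le n}R(x_i)<nt/2$, and let $z=t(e_1+\dots+e_n)$. At $X$ the sum has mean $0$ and variance $n/N$. At $X+z$ it has mean at least $nt$ and variance at most $29n/N$. Chebyshev's inequality gives
$$1-H(0)\le\frac4{nNt^2}\le\alpha,\qquad H(z)\le\frac{116}{nNt^2}=\alpha .$$
Finally,
$$\|z\|_q=tn^{1/q}\le\frac{216}{\alpha}\cdot\frac{n^{1/q-1/2}}{\kappa}=\frac{216}{\alpha\,\Lambda_q(K)}.$$
The theorem therefore holds with $C_\alpha=696/\alpha$. $\square$
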